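# Approximate Bayesian networks via maximal d-separated pairs: A short proof of the bound for degrees of conditional dependence

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate independence; Bayesian networks; Semi-graphoids; d-separation; Polymatroids

## Abstract

A Bayesian network built from approximately true independence statements encodes further statements by d-separation. Ślęzak showed that these are approximately true as well, even when dependence is not measured by a polymatroid. In this paper, we give a short proof of this result in the following form. If a nonnegative degree of conditional dependence is symmetric, does not increase under decomposition or weak union, and is subadditive under contraction, then the degree of every d-separated triple in a finite directed acyclic graph is at most the sum of the local degrees of the nodes. We enlarge the two separated sets until neither can grow, and then add up one inequality per node. The proof starts from the path definition of d-separation and uses no moral graph, no ancestral subgraph and no induction over graphs.

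## 1. Introduction

Conditional independence (CI) occurs in probability, in database theory and in feature selection, and in all these areas it obeys the semi-graphoid rules [7]. Verma and Pearl [11] showed that these rules suffice to justify Bayesian networks (BNs). If each node of a directed acyclic graph (DAG) is independent of its other predecessors given its parents, then every CI statement read from the DAG by d-separation is true.

In data, CI rarely holds exactly. One therefore assigns to each statement a degree of conditional dependence (CD-degree) and asks how the errors accumulate. Ślęzak first answered this for degrees defined by polymatroids, such as conditional mutual information. The main result of [10], its Theorem 3, extends the answer to degrees that satisfy only generalized semi-graphoid properties. Kenig [4,5] later gave proofs for the polymatroid case.

The axiomatic proofs known to us follow one of two plans. The first removes the last node, distinguishes cases according to its position in the triple, and finds a new d-separation in the smaller graph [11]. The second passes to the moral graph of an ancestral subgraph and applies induction there [6,8]. It also needs the equivalence of d-separation with separation in that moral graph. A recent proof in the same inductive tradition is given in [2].

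Our observation is that an extremal choice removes the need for either construction. When two d-separated sets cannot be enlarged, each node of the triple lies on one side together with all its parents. The graph then plays no further role, and the bound is a telescoping sum.

**The statement being proved.** Only the abstract and the opening part of the introduction of [10] were available to us. Definition 2 and Theorem 3 below are our formulation of the result described there, not a quotation, and we could not inspect the original proof. Section 5 shows that the argument also covers several other ways of formalizing that description.

The paper is organized as follows. Section 2 recalls exact CI. Section 3 introduces CD-degrees and states the main theorem. Section 4 contains the whole proof. Section 5 derives special cases and variants. Section 6 compares the proof with earlier ones, and Section 7 concludes.

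## 2. Conditional independence and Bayesian networks

Let $A$ be a finite nonempty set of attributes. We abbreviate $X\cup Y$ to $XY$ and $\{a\}$ to $a$. The sets in a triple $(X;Y|Z)$ are always pairwise disjoint subsets of $A$.

A relation $I$ on triples is a *semi-graphoid* if, for all pairwise disjoint $X,Y,Z,W$,

$$
\begin{aligned}
I(X;Y|Z)&\Rightarrow I(Y;X|Z) &&\text{(symmetry)},\\
I(X;YW|Z)&\Rightarrow I(X;Y|Z) &&\text{(decomposition)},\\
I(X;YW|Z)&\Rightarrow I(X;Y|ZW) &&\text{(weak union)},\\
I(X;Y|Z)\wedge I(X;W|YZ)&\Rightarrow I(X;YW|Z) &&\text{(contraction)}.
\end{aligned}
$$

Throughout, $D$ is a DAG on $A$, and $a_1,\dots,a_n$ is any ordering of $A$ in which parents precede their children. We put $A_i=\{a_1,\dots,a_i\}$ and $A_0=\emptyset$. The set of parents of $a_i$ is denoted by $P_i\subseteq A_{i-1}$, and $a_iP_i$ is called the *family* of $a_i$.

A *walk* is a sequence of one or more nodes in which consecutive nodes are joined by an edge of either direction. A *path* is a walk without repeated nodes. An occurrence of $u$ on a walk is a *collider* if it has the form $\to u\leftarrow$. In particular, the endpoints are not colliders.

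**Definition 1** ([7,11]). A walk is *active* given $Z$ if every collider is in $Z$ or has a descendant in $Z$, and every non-collider is outside $Z$. The set $Z$ *d-separates* $X$ from $Y$, written $\langle X;Y|Z\rangle_D$, if no active **path** joins a node of $X$ to a node of $Y$.

**Theorem 1** ([11]). *Let $I$ be a semi-graphoid such that $I(a_i;A_{i-1}\setminus P_i\,|\,P_i)$ holds for every $i$. Then $\langle X;Y|Z\rangle_D$ implies $I(X;Y|Z)$.*

Neither this theorem nor Theorem 2 is used in our proof. Both are derived from Theorem 3 in Section 5.

## 3. Degrees of approximate conditional dependence

A *polymatroid* is a monotone submodular function $F:\mathscr P(A)\to[0,+\infty)$ with $F(\emptyset)=0$. Entropy is the standard example. Put
$$F(X;Y|Z)=F(XZ)+F(YZ)-F(XYZ)-F(Z).$$

**Theorem 2** (see [10] and [4,5]). *If $F$ is a polymatroid and $\langle X;Y|Z\rangle_D$, then*
$$F(X;Y|Z)\le\sum_{i=1}^n\bigl(F(a_iP_i)-F(P_i)\bigr)-F(A).$$

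The general framework drops $F$ and keeps only numerical counterparts of the four rules.

**Definition 2.** A *CD-degree* is a function $\delta$ from triples to $[0,+\infty]$ such that, for all pairwise disjoint $X,Y,Z,W$,

$$\delta(X;Y|Z)=\delta(Y;X|Z),\tag{1}$$
$$\delta(X;Y|Z)\le\delta(X;YW|Z),\tag{2}$$
$$\delta(X;Y|ZW)\le\delta(X;YW|Z),\tag{3}$$
$$\delta(X;YW|Z)\le\delta(X;Y|Z)+\delta(X;W|YZ).\tag{4}$$

The *local degrees* of the ordered DAG $D$ are
$$\varepsilon_i=\delta(a_i;\,A_{i-1}\setminus P_i\,|\,P_i),\qquad i=1,\dots,n.$$

By (1), the inequalities (2)–(4) apply to the first argument as well. We use this without further comment.

**Theorem 3** (after [10]). *If $\delta$ is a CD-degree and $\langle X;Y|Z\rangle_D$, then*
$$\delta(X;Y|Z)\le\varepsilon_1+\dots+\varepsilon_n .$$

Thus, if the local degrees sum to at most $\varepsilon$, then $D$ is an $\varepsilon$-approximate independence mapping: every statement it encodes has degree at most $\varepsilon$.

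## 4. Proof of the main theorem

The set $Z$ is fixed in this section. We begin with the standard fact that walks may replace paths in Definition 1.

**Lemma 1.** *A shortest active walk between two given nodes is a path.*

**Proof.** If a node $u$ occurs twice, delete the part between the two occurrences and merge them. We show that the shorter walk is active. Only the merged occurrence needs checking.

If it is not a collider, then at least one of the two old occurrences was not a collider, so $u\notin Z$. If it is a collider, then the old walk contained $\to u\cdots u\leftarrow$. Following the arrows from the first $u$, we reach a collider of the old walk, possibly at once and at the second $u$ at the latest. Hence $u$ is in $Z$ or has a descendant in $Z$. ∎

Call a pair $(X,Y)$ with $\langle X;Y|Z\rangle_D$ *maximal* if no node outside $XYZ$ can be added to $X$ or to $Y$ without destroying d-separation.

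**Lemma 2.** *If $(X,Y)$ is maximal, then the family of every $a\in XYZ$ is contained in $XZ$ or in $YZ$.*

**Proof.** Suppose that the family contains nodes $p\notin XZ$ and $q\notin YZ$, possibly equal. There is an active path from $p$ to $Y$, because either $p\in Y$ or $p$ cannot be added to $X$. Likewise, there is one from $X$ to $q$. According to whether $a$ lies in $X$, $Y$ or $Z$, form the walk
$$a\leftarrow p\cdots Y,\qquad X\cdots q\to a,\qquad X\cdots q\to a\leftarrow p\cdots Y .$$
In each case the displayed $p$ and $q$ differ from $a$, so they are indeed its parents. They are non-colliders outside $Z$, and the displayed $a$ is a collider exactly when it is in $Z$. So an active walk joins $X$ to $Y$. By Lemma 1, this contradicts $\langle X;Y|Z\rangle_D$. ∎

**Proof of Theorem 3.** By (2), enlarging $X$ or $Y$ does not decrease $\delta(X;Y|Z)$. We may therefore assume that $(X,Y)$ is maximal. Put
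$$d_i=\delta(X\cap A_i;\;Y\cap A_i\;|\;Z\cap A_i).$$
Then $d_n=\delta(X;Y|Z)$, and $d_1\le\delta(a_1;\emptyset|\emptyset)=\varepsilon_1$ by (1)–(3). It remains to show that $d_i\le d_{i-1}+\varepsilon_i$ for $i\ge2$.

If $a_i\notin XYZ$, then $d_i=d_{i-1}$. Otherwise, by Lemma 2 and symmetry, we may assume that $a_iP_i\subseteq XZ$. Let $X',Y',Z'$ be the intersections of $X,Y,Z$ with $A_{i-1}$. Then
$$
d_i\;\le\;\delta(X'a_i;Y'|Z')\;\le\;d_{i-1}+\delta(a_i;Y'|X'Z')\;\le\;d_{i-1}+\varepsilon_i. \tag{5}
$$
The first step is an equality if $a_i\in X$, and is (3) if $a_i\in Z$. The second step is (4). For the third, $P_i\subseteq X'Z'$, so (3) and (2) give
$$\delta(a_i;Y'|X'Z')\le\delta\bigl(a_i;(X'Y'Z')\setminus P_i\,|\,P_i\bigr)\le\varepsilon_i .\qquad∎$$

**Example 1.** Let $D$ have the edges $x\to z\leftarrow p$, $z\to y$ and $x\to w\leftarrow y$. Then $\langle x;y|z\rangle_D$, but the family $\{x,p,z\}$ of $z$ lies in neither $\{x,z\}$ nor $\{y,z\}$. The maximal enlargement is $X=\{x,p\}$, $Y=\{y\}$. Now the families of $x$, $p$ and $z$ lie in $XZ$, and the family of $y$ lies in $YZ$. The node $w$ can join neither side and is skipped in the summation.

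## 5. Special cases and variants

**Proof of Theorem 1.** Let $\delta(X;Y|Z)$ be $0$ if $I(X;Y|Z)$ holds and $1$ otherwise. The semi-graphoid rules give (1)–(4), and every $\varepsilon_i$ is $0$. Apply Theorem 3. ∎

**Proof of Theorem 2.** The function $F(X;Y|Z)$ is symmetric, is nonnegative by submodularity, and satisfies (4) with equality. This implies (2) and (3). Its local degrees are
$$\varepsilon_i=\bigl(F(a_iP_i)-F(P_i)\bigr)-\bigl(F(A_i)-F(A_{i-1})\bigr),$$
and their sum is the stated bound. Apply Theorem 3. ∎

Polymatroid degrees always give equality in (4), whereas Theorem 3 does not require it. For example, the theorem applies to $\sqrt{F(X;Y|Z)}$, for which (4) is strict whenever both terms on the right are positive.

The result also holds under the following changes of convention.

1. **Other measures of consistency.** The bound holds for every admissible ordering, hence for the best one. It remains true if $A_{i-1}$ in $\varepsilon_i$ is replaced by the set of all non-descendants of $a_i$ other than $a_i$, because by (2) this cannot decrease $\varepsilon_i$.

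2. **Empty arguments.** We did not assume that $\delta(X;\emptyset|Z)=0$. If $\delta$ is given only for nonempty $X$ and $Y$, extend it by $0$. Each new instance of (1)–(4) is then an identity or has left side $0$.

3. **Thresholds instead of degrees.** Let $I_t$, $t\ge0$, be relations that grow with $t$ and are closed under symmetry, decomposition and weak union. Suppose that $I_s(X;Y|Z)$ and $I_t(X;W|YZ)$ imply $I_{s+t}(X;YW|Z)$, and that the $i$th local statement belongs to $I_{t_i}$. Reading each inequality of the proof as the corresponding rule shows that the triple restricted to $A_i$ belongs to $I_{t_1+\dots+t_i}$. So every d-separated triple belongs to $I_{t_1+\dots+t_n}$.

4. **Other ways of accumulating errors.** In (4), addition may be replaced by any operation $\oplus$ that is nondecreasing in both arguments and satisfies $s\le s\oplus t$, such as the maximum. The same proof gives $d_i\le d_{i-1}\oplus\varepsilon_i$, and hence the bound $(\cdots(\varepsilon_1\oplus\varepsilon_2)\cdots)\oplus\varepsilon_n$.

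## 6. Comparison with earlier proofs

The closest argument is that of Verma and Pearl [11, Theorem 2]. The rules in (5) are the ones they apply to the last node, and the junctions of paths in Lemma 2 also appear in their treatment of that node. Their induction has four cases and splits the predecessors of the last node into eight sets. In each main case it forms a new triple, proves it d-separated, and transfers it to a smaller graph. One case also changes the conditioning set. Here d-separation is considered for one graph and one conditioning set only, and maximality handles all nodes at once.

Enlarging the two sides is itself an old idea. In the approach of Lauritzen, Dawid, Larsen and Leimer [6], also followed in [8], the enlargement comes from separation in the moral graph of the ancestors of $XYZ$. Henson, Lal and Pusey [3] start from that form of d-separation and obtain a partition with essentially the property in Lemma 2. Eichler [1] gives a related criterion for mixed graphs. We therefore do not claim that property as new. To reach it along this route from Definition 1, however, one must turn paths of the moral graph into active paths. This requires rerouting at colliders that are ancestors of $X$ or $Y$ but not of $Z$. Lemma 2 avoids that step, since the only collider it creates lies in $Z$.

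Kenig's simplified proof [5] concerns polymatroids. It uses induction on the last variable and invokes the soundness and completeness of exact d-separation. Our proof uses neither of those theorems.

Finally, working with walks is standard (see, e.g., [9]), and Lemma 1 is proved only to keep the paper self-contained. Our contribution is to obtain Lemma 2 from maximality alone, and to use it to replace the induction over graphs by the sum of the inequalities (5). We have not seen this argument elsewhere.

## 7. Conclusions

For degrees satisfying (1)–(4), the soundness of approximate BNs follows from two facts. A maximal d-separated pair keeps the family of every node of the triple on one side. Adding one such node then raises the degree by at most its local degree. The exact theorem for semi-graphoids and the bound for polymatroids are special cases.
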